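\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
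\newcommand{\sC}{\mathscr{C}}
\newcommand{\fP}{\mathfrak{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\limmed}{lim\,med}

\begin{document}

\title{Robust Utility Maximization with\\ Nonconvex Sets of L\'evy Triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the robust portfolio problem of Neufeld and Nutz, with logarithmic or power utility and a compact convex set of portfolios, when the set of possible L\'evy triplets is bounded and Borel but need not be convex. We identify a hull of this set whose least growth rate gives the value of the game in which nature announces a prior. If a medial limit exists, this is also the robust value over universally measurable strategies, and it is attained. When the diffusion is nondegenerate and the jump measures are finite, or within bounded Hellinger distance of truncated stable ones, we obtain a predictable optimal strategy and a semi-closed formula without any set-theoretic hypothesis. An example shows that for general Borel sets, predictable strategies can fall short of the value.
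\end{abstract}

\section{Introduction}

This paper is concerned with the max-min problem
\begin{equation}\label{eq:intro}
 \sup_\pi\inf_{P\in\fP}E^P[U(W^\pi_T)]
\end{equation}
for an investor who trades continuously in $d$ stocks whose prices may jump. The utility $U$ is logarithmic or of power type, and the portfolio proportions $\pi$ lie in a compact convex set $K$. The class $\fP$ contains every semimartingale law whose differential characteristics stay in a given bounded set $\Theta$ of L\'evy triplets. Let $g^\theta(y)$ be the risk-adjusted growth rate of the portfolio $y$ under the triplet $\theta$, and put
\begin{equation}\label{eq:vpm}
 v_-=\max_{y\in K}\inf_{\theta\in\Theta}g^\theta(y),\qquad
 v_+=\inf_{\theta\in\Theta}\max_{y\in K}g^\theta(y).
\end{equation}
Neufeld and Nutz \cite{NN18} solved \eqref{eq:intro} for \emph{convex} $\Theta$. In that case $v_-=v_+$, a constant strategy is optimal, and the value is $U(x_0e^{v_\pm T})$ for the initial capital $x_0$. Convexity is a serious restriction in the presence of jumps, since a family of L\'evy measures with an unknown jump size or activity index is rarely convex. Without it, neither number in \eqref{eq:vpm} need give the value. The investor can read some features of the current triplet from the path and react to them, while nature can hide others by switching quickly between triplets.

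Our first main result determines the outcome for every bounded Borel set~$\Theta$. Call a $\Theta$-valued random variable \emph{concealed} if it can be revealed in a sequence of finite steps such that the L\'evy law of each conditional mean is nonsingular with respect to that of the initial mean. Let $\Theta^\sharp$ be the set of means of concealed variables and
\[
 v=\inf_{\theta\in\Theta^\sharp}\max_{y\in K}g^\theta(y).
\]
Theorem~\ref{th:main} shows that $U(x_0e^{vT})$ is the infimum of the Bayesian values over all priors on $\fP$. If a medial limit exists, as it does under the continuum hypothesis, then this number is also the value of \eqref{eq:intro} over universally measurable strategies, an optimal strategy exists in that class, and the minimax identity holds precisely when $v=v_+$. The hull $\Theta^\sharp$ cannot be found by comparing triplets two at a time. In Example~\ref{ex:walsh}, the L\'evy laws in $\fP$ are pairwise singular and $v_+=1/2$, and yet it is optimal not to invest.

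Our second main result, Theorem~\ref{th:feedback}, uses the predictable strategies of \cite{NN18} and no set-theoretic hypothesis. It applies, in particular, if the diffusion is nondegenerate and the jump measures are finite, or within bounded Hellinger distance of truncated stable measures with arbitrary indices and spectral measures. The optimal portfolio is then a function of the current volatility, index and spectral measure, and $v$ has a semi-closed form. Some restriction of this kind is necessary: Proposition~\ref{pr:gap} gives a Borel set $\Theta$ for which the value over predictable strategies is strictly below $U(x_0e^{vT})$. We do not determine the latter value in general, and we do not know whether the medial limit can be dispensed with in Theorem~\ref{th:main}.

The proofs rest on two facts about mixtures of models. Under any prior, the posterior law of the current triplet is the law of a concealed variable (Proposition~\ref{pr:posterior}). Conversely, every L\'evy law with triplet in $\Theta^\sharp$ is a limit of mixtures in total variation (Proposition~\ref{pr:switch}). The weak convergence given by ordinary chattering would not suffice, because strategies are merely measurable. We therefore switch at random on infinitely many time scales, in a way reminiscent of the laminates of convex integration \cite{MS03}.

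The closest extension of \cite{NN18} known to us is due to Liang and Ma \cite{LM20}. They add consumption, exponential utility and time-dependent sets of triplets, which are assumed to be convex and compact. For continuous prices, duality for general utilities is developed in \cite{BKN21,CN23}, again under convexity; medial limits are used there to construct optimizers. Strategies that react to the observed volatility appear in \cite{MPZ15} and recently in \cite{KW26}, and randomization of the model is used in \cite{TTU13}. These three papers concern diffusions.

Several of our tools are borrowed. The passage from growth rates to expected utility follows \cite[Lemmas~4.1 and~5.1]{NN18}. The passage from one strategy for each prior to one strategy for all models is Mokobodzki's method for separating orthogonal sets of measures, reported in \cite{Tal81}; see \cite{LRR26} for the related testing problem. Proposition~\ref{pr:gap} adapts Blackwell's theorem that limits in probability cannot be identified by a Borel function \cite{Bla80}. Finally, the fact that a jump index can be identified when it exceeds half the leading index is known from \cite{AJ12}, where the indices are constant.

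Section~\ref{se:problem} describes the problem and states the results. Section~\ref{se:local} studies concealed variables, and Section~\ref{se:mix} relates them to mixtures of models. Theorem~\ref{th:main} is proved in Section~\ref{se:general}, and the results on predictable strategies in Section~\ref{se:pred}.

\section{The Optimization Problem}\label{se:problem}

\subsection{Models and Priors}

Let $\Omega$ be the Skorohod space of c\`adl\`ag paths $[0,T]\to\R^d$ that start at the origin, with canonical process $X$ and raw filtration $(\cF_t)$. Passing to $(\cF_{t+})$ changes neither predictability nor characteristics \cite[Proposition~2.2]{NN14}, and we do so when quoting \cite{JS03}. Characteristics refer to a bounded truncation function $h$ with $h(z)=z$ for $|z|\le1$. A triplet is an element $\theta=(b,c,F)$ of $\R^d\times\mathbb S^d_+\times\cL$, where the set $\cL$ of L\'evy measures carries the standard Borel structure generated by the maps $F\mapsto F(A)$. The L\'evy law with triplet $\theta$ is denoted by $P_\theta$.

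Fix a nonempty Borel set $\Theta$ of triplets. Let $\fP=\fP(\Theta)$ be the set of laws $P$ under which $X$ is a semimartingale with absolutely continuous characteristics whose derivatives $\theta^P_t=(b^P_t,c_t,F^P_t)$ lie in $\Theta$, $P\otimes dt$-a.e. By \cite[Theorem~2.6, Corollary~2.7]{NN14}, the set $\fP$ is Borel, and $\theta^P_t(\omega)$ can be chosen Borel in $(P,t,\omega)$ and predictable for each $P$, with $c$ not depending on $P$. A \emph{prior} is a Borel probability $\mu$ on $\fP$, and its mixture is $Q_\mu=\int P\,\mu(dP)$.

\subsection{Utility and Strategies}

Let $p<1$. We take $U(x)=x^p/p$ if $p\ne0$ and $U(x)=\log x$ if $p=0$. Given a closed convex set $\sC\subseteq\R^d$ with $0\in\sC$, the available portfolios are
\[
 K=\big\{y\in\sC:\ F[y^\top z<-1]=0\text{ for all }(b,c,F)\in\Theta\big\}.
\]
The following conditions hold throughout. They are \cite[Assumption~2.1]{NN18} with the convexity of $\Theta$ deleted.

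\begin{assumption}\label{as}
The set $K$ is compact, and $\Theta$ is bounded in the sense that
\[
 \kappa:=\sup_{(b,c,F)\in\Theta}\Big(|b|+|c|+\int\rho\,dF\Big)<\infty.
\]
Here $\rho(z)$ is $|z|^2\wedge1$ if $p<0$, it is $|z|^2\wedge\log(1+|z|)$ if $p=0$, and it is $|z|^2\wedge|z|^{\tilde p}$ for some $\tilde p\in(p,1)$ if $p>0$.
\end{assumption}

Let $\cA$ be the set of predictable $K$-valued processes. Let $\cA^*\supseteq\cA$ be the set of $K$-valued processes that are measurable for the universal completion of the predictable $\sigma$-field. Any $\pi\in\cA^*$ agrees $P\otimes dt$-a.e.\ with an element of $\cA$. As the characteristics are absolutely continuous, the wealth $W^\pi=x_0\,\cE(\int\pi\,dX)$, where $x_0>0$, is thus well defined under each model. We write
\[
 J(P,\pi)=E^P[U(W^\pi_T)],\qquad u(\gamma)=U(x_0e^{\gamma T}).
\]
Strategies that can lead to $U(W^\pi_T)=-\infty$ are excluded in \cite{NN18}. By Lemma~\ref{le:wealth}(ii), excluding them would change none of the values below. The local growth rate is
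\[
 g^\theta(y)=y^\top b+\frac{p-1}2\,y^\top cy+\int\big[U(1+y^\top z)-U(1)-y^\top h(z)\big]F(dz),
\]
and we set $G(\theta)=\max_{y\in K}g^\theta(y)$.

\subsection{Main Results}

Let $d_H(F,F')^2=\int(\sqrt{dF}-\sqrt{dF'})^2\in[0,\infty]$. For bounded Borel $f$ we have the elementary estimates
\begin{equation}\label{eq:hell}
\begin{split}
 \int|f|\,dF&\le2\int|f|\,dF'+2\|f\|_\infty\,d_H(F,F')^2,\\
 \int|f|\,d|F-F'|&\le d_H(F,F')\Big(2\int f^2\,d(F+F')\Big)^{1/2}.
\end{split}
\end{equation}
We write $(b,c,F)\sim(b',c',F')$ if
\[
 c=c',\qquad d_H(F,F')<\infty,\qquad b-b'-\int h\,d(F-F')\in c\,\R^d;
\]
the integral exists by \eqref{eq:hell}. This is the classical condition for two L\'evy laws not to be mutually singular (cf.\ \cite[Section~IV.4]{JS03}), but we shall only use the definition. Expectations of random triplets are taken componentwise, and an \emph{atom} of a finite $\sigma$-field always means one of positive probability.

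\begin{definition}
A $\Theta$-valued random variable $\vartheta$, defined on any probability space, is \emph{concealed} if there are finite $\sigma$-fields $\cG_0\subseteq\cG_1\subseteq\cdots$, with $\cG_0$ trivial, such that $\vartheta$ is $\sigma(\bigcup_n\cG_n)$-measurable and
\[
 E[\vartheta\,|\,A]\sim E[\vartheta]\quad\text{for every atom $A$ of every $\cG_n$}.
\]
We set
\[
 \Theta^\sharp=\{E[\vartheta]:\vartheta\text{ is concealed}\},\qquad v=\inf_{\theta\in\Theta^\sharp}G(\theta).
\]
\end{definition}

Constants are concealed and $g^\theta$ is affine in $\theta$, so $0\le v_-\le v\le v_+<\infty$.

A \emph{medial limit} is a positive linear functional $\limmed$ on $\ell^\infty$ that extends the usual limit and has the following property. If $f_n$ are uniformly bounded, universally measurable functions on a Polish space, then $f=\limmed f_n$ is universally measurable and $\int f\,dm=\limmed\int f_n\,dm$ for every Borel probability $m$. Mokobodzki proved that one exists under the continuum hypothesis \cite{Mey73}. Martin's axiom suffices \cite{Nor76}, but ZFC alone does not \cite{Lar09}. We assume existence only in part~(ii) of the next theorem.

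\begin{theorem}[Value and Optimal Strategy]\label{th:main}
Let $\Theta$ be a Borel set and let Assumption~\ref{as} hold.
\begin{enumerate}
\item For every prior $\mu$ there is $\pi\in\cA$ such that $J(P,\pi)\ge u(v)$ for $\mu$-a.e.~$P$. Moreover,
\begin{gather}
 \sup_{\pi\in\cA^*}\inf_{P\in\fP}J(P,\pi)\ \le\ \inf_\mu\sup_{\pi\in\cA}\int J(P,\pi)\,\mu(dP)=u(v),\label{eq:mixed}\\
 \inf_{P\in\fP}\sup_{\pi\in\cA}J(P,\pi)=u(v_+).\label{eq:upper}
\end{gather}
\item Suppose that a medial limit exists. Then there is $\hat\pi\in\cA^*$ such that
\begin{equation}\label{eq:pointwise}
 g^{\theta^P_t}(\hat\pi_t)\ge v\quad P\otimes dt\text{-a.e.},\quad\text{for all }P\in\fP.
\end{equation}
This strategy is optimal:
\[
 \inf_{P\in\fP}J(P,\hat\pi)=\sup_{\pi\in\cA^*}\inf_{P\in\fP}J(P,\pi)=u(v).
\]
In particular, the minimax identity holds on $\fP\times\cA^*$ if and only if $v=v_+$.
\end{enumerate}
\end{theorem}

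To state the second result, call a Borel map $\tau$ from $\Theta$ to a Polish space $\mathsf E$ \emph{observable} if there is a predictable $\mathsf E$-valued process $\hat\tau$ with $\hat\tau_t=\tau(\theta^P_t)$ $P\otimes dt$-a.e.\ for all $P\in\fP$. For $\alpha\in[0,2)$ and a finite measure $\sigma$ on the unit sphere, let
\[
 F_{\alpha,\sigma}(A)=\int\sigma(d\xi)\int_0^1 1_A(r\xi)\,r^{-1-\alpha}\,dr,
\]
with the convention that $\alpha=0$ if $\sigma=0$.

\begin{theorem}[Feedback Form]\label{th:feedback}
Let $\Theta$ be a Borel set and let Assumption~\ref{as} hold.
\begin{enumerate}
\item Suppose that $\tau$ is observable and that $\tau(\theta)=\tau(\theta')$ implies $\theta\sim\theta'$. Then
\begin{equation}\label{eq:fibres}
 v=\inf_{e\in\tau(\Theta)}\ \max_{y\in K}\ \inf_{\theta\in\Theta:\,\tau(\theta)=e}g^\theta(y).
\end{equation}
There is a Borel map $\hat y:\mathsf E\to K$ such that $\hat\pi=\hat y(\hat\tau)\in\cA$ satisfies \eqref{eq:pointwise}. It is optimal in both $\cA$ and $\cA^*$, with value $u(v)$.
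\item Let $c$ be positive definite for every $(b,c,F)\in\Theta$. The hypothesis of \textup{(i)} holds in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item Every $F$ is finite, and $\tau=c$.
\item There are Borel maps $\alpha,\sigma$ on $\Theta$ with
\[
 \sup_{\theta=(b,c,F)\in\Theta}d_H(F,F_{\alpha(\theta),\sigma(\theta)})<\infty,
\]
and $\tau=(c,\alpha,\sigma)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For $d=1$, case (b) covers L\'evy densities equal to $C_\pm|z|^{-1-\alpha}(1+O(|z|))$ on $[-1,1]$, with a uniform constant in the error term. Variance gamma, normal inverse Gaussian and tempered stable families with compact parameter sets are of this kind. The index may vary in time without any regularity.

\begin{remark}
If $v_-=v$, any maximizer $y$ in the definition of $v_-$ satisfies \eqref{eq:pointwise}, and so it is optimal by \eqref{eq:mixed} and Lemma~\ref{le:wealth}(i). For convex $\Theta$ one has $v_-=v_+$ by \cite[Proposition~3.4]{NN18}. We thus recover \cite[Theorem~2.4(i),(ii)]{NN18} for Borel sets; measurability of $\Theta$ is not assumed there. If $v=G(\hat\theta)$ for some $\hat\theta\in\Theta$ and $\hat\pi$ satisfies \eqref{eq:pointwise}, then Lemma~\ref{le:wealth} shows that $(P_{\hat\theta},\hat\pi)$ is a saddle point.
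\end{remark}

\begin{example}
Let $d=2$ and $p=0$, let $\sC$ be the unit ball, and let
\[
 \Theta=\big\{((1,0),I,0),\ ((0,1),I,0),\ ((-2,-2),4I,0)\big\}.
\]
Then $v_-=0$ and $v_+=1/2$, whereas \eqref{eq:fibres} gives $v=1/4$. It is optimal to hold $(\frac12,\frac12)$ when $c_t=I$ and $(-\frac12,-\frac12)$ otherwise.
\end{example}

One might expect that in general it suffices to convexify $\Theta$ within each class of $\sim$. This is false.

\begin{example}\label{ex:walsh}
Let $d=2$, $p=0$ and $\sC=[-1,1]\times\{0\}$. Let $w_1,w_2,\dots$ be the Walsh functions on $\bB=\{-1,1\}^\N$, that is, the finite products of distinct coordinates. Let $\Theta$ consist of the triplets
\[
 \theta(x)=\Big((x_1,0),\ I,\ \sum_{k\ge1}(2+w_k(x))\,\delta_{(0,2^{-k})}\Big),\qquad x\in\bB.
\]
Here $g^\theta(y)=b_1y_1-y_1^2/2$, so $G=1/2$ on $\Theta$. If $x\ne x'$, then $w_k(x)\ne w_k(x')$ for infinitely many $k$. Hence no two elements of $\Theta$ are equivalent, and their L\'evy laws are singular by Kakutani's theorem. Now let $x$ be uniformly distributed and $\cG_n=\sigma(x_1,\dots,x_n)$. Then $E[w_k|\cG_n]=0$ for all but finitely many $k$, so $\theta(x)$ is concealed. Its mean has drift zero. Thus $v=0$, and $\pi=0$ is optimal by \eqref{eq:mixed}.
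\end{example}

Finally, $\cA^*$ cannot be replaced by $\cA$ in Theorem~\ref{th:main}(ii).

\begin{proposition}\label{pr:gap}
Let $d=2$, $p=0$, $T=x_0=1$ and $\sC=[-1,1]\times\{0\}$. There is a Borel set $\Theta$ satisfying Assumption~\ref{as} for which
\[
 \sup_{\pi\in\cA}\inf_{P\in\fP}J(P,\pi)\le0.37<\tfrac12=u(v).
\]
\end{proposition}

\section{The Local Analysis}\label{se:local}

Let $\bT$ be the set of triplets such that $|b|+|c|+\int\rho\,dF\le\kappa$ and $F$ is carried by $\{z:y^\top z\ge-1\text{ for all }y\in K\}$. This is a Borel set. It contains $\Theta$, since $K$ is separable, and it contains the mean of every $\bT$-valued random variable. Let $\bK$ be the space of nonempty compact convex subsets of $K$ with the Hausdorff metric. For $\gamma\le v_+$ and $\theta\in\Theta$, put
\[
 \Gamma_\gamma(\theta)=\{y\in K:g^\theta(y)\ge\gamma\}.
\]

\begin{lemma}\label{le:g}
The function $g:\bT\times K\to[-\infty,\infty)$ is Borel and bounded above. It is concave and upper semicontinuous in $y$, with $g^\theta(0)=0$ and $g^{E[\vartheta]}(y)=E[g^\vartheta(y)]$. It is bounded on $\bT\times\lambda K$ for $0\le\lambda<1$, and on $\bT\times K$ if $p>0$. The map $\Gamma_\gamma:\Theta\to\bK$ is Borel.
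\end{lemma}

\begin{proof}
The integrand in the definition of $g$ is concave and upper semicontinuous in $y$, and at most $C\rho(z)$. Its modulus is at most $C_\lambda\rho(z)$ for $y\in\lambda K$, where $\lambda=1$ is allowed if $p>0$. The claims on $g$ follow from the theorems of Fatou and Fubini. The graph of $\Gamma_\gamma$ is then a Borel set with nonempty compact convex sections. A Borel set with compact sections defines a Borel map into the space of compact sets \cite[Theorem~28.8]{Kec95}.
\end{proof}

Note that $\sim$ is an equivalence relation with convex classes. Indeed, $d_H$ satisfies the triangle inequality, $d_H^2$ is convex, and the condition on the drifts is linear. The next lemma will serve the investor.

\begin{lemma}\label{le:common}
If $\vartheta$ is concealed, there is $y\in K$ such that $g^\vartheta(y)\ge v$ a.s.
\end{lemma}

\begin{proof}
Write $\theta_A=E[\vartheta|A]$. Fix $n\ge1$ and a probability vector $(q_A)$ indexed by the atoms of $\cG_n$. Change the underlying probability so that these atoms have the weights $q_A$, keeping the conditional probabilities given each atom. For the new probability, the conditional mean of $\vartheta$ on an atom of $\cG_k$ is unchanged if $k\ge n$, and it is a convex combination of the $\theta_A$ if $k<n$. Thus $\vartheta$ remains concealed, and $\sum q_A\theta_A\in\Theta^\sharp$.

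Let $\lambda_n=1-1/n$. The minimax theorem \cite{Sion58} and the inequality $g^\theta(\lambda_ny)\ge\lambda_ng^\theta(y)$ give
\[
 \max_{y\in\lambda_nK}\min_Ag^{\theta_A}(y)=\min_q\max_{y\in\lambda_nK}g^{\sum q_A\theta_A}(y)\ge\lambda_nv.
\]
Let $y_n$ attain the left-hand side and let $y$ be a cluster point of $(y_n)$. If $B$ is an atom of $\cG_k$ and $n\ge k$, averaging gives $g^{\theta_B}(y_n)\ge\lambda_nv$. By upper semicontinuity, $g^{\theta_B}(y)\ge v$. This says that $E[g^\vartheta(y)|\cG_k]\ge v$ for all $k$. In particular $g^\vartheta(y)$ is integrable, and martingale convergence yields the claim.
\end{proof}

The following estimate will serve nature. Over a short period, choosing at random among equivalent triplets is almost the same as using their mean.

\begin{lemma}\label{le:chi}
Let $\theta=\sum_{j=1}^Nq_j\theta_j$ be a convex combination with $q_j>0$ and $\theta_j\sim\theta$. There is a constant $C$ such that, for all $\delta\le T$, the measure $\sum q_jP_{\theta_j}$ has a density $Z$ with respect to $P_\theta$ on $\cF_\delta$ and $E^{P_\theta}[Z^2]\le1+C\delta^2$.
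\end{lemma}

\begin{proof}
The density $Y_j=dF_j/dF$ is at most $1/q_j$, so $d_H(F_j,F)<\infty$ implies $Y_j-1\in L^2(F)$. Let $\beta_j\in c\,\R^d$ solve $c\beta_j=b_j-b-\int h(Y_j-1)\,dF$. Then $\sum q_j\beta_j=0$ and $\sum q_j(Y_j-1)=0$. Under $P_\theta$, let $X^c$ be the continuous martingale part and $\mu^X$ the jump measure of $X$, and set
\[
 N^j=\beta_j^\top X^c+(Y_j-1)*(\mu^X-dt\otimes F),\qquad Z^j=\cE(N^j).
\]
We have $\langle N^j,N^l\rangle_t=a_{jl}t$, where $a_{jl}=\beta_j^\top c\beta_l+\int(Y_j-1)(Y_l-1)\,dF$. Hence the $Z^j$ are nonnegative square-integrable martingales and $E^{P_\theta}[Z^j_tZ^l_t]=e^{a_{jl}t}$. By Girsanov's theorem, $Z^j$ is the density process of $P_{\theta_j}$. Therefore $E^{P_\theta}[Z^2]=\sum q_jq_le^{a_{jl}\delta}$. The term of first order in $\delta$ is $\sum q_jq_la_{jl}=0$.
\end{proof}

\section{Mixtures of Models}\label{se:mix}

Let $\omega^{t-}$ be the path that equals $\omega$ on $[0,t)$ and $\omega_{t-}$ on $[t,T]$. The map $\zeta_t(\omega)=(t,\omega^{t-})$ takes values in the Polish space $\bH=[0,T]\times\Omega$ and generates the predictable $\sigma$-field. Since $\theta^P_t(\omega)=\theta^P_t(\omega^{t-})$, we can write $\theta^P_t=\theta(P,\zeta_t)$ with a Borel function $\theta$. After a change on null sets, $\theta(P,\cdot)$ takes values in $\bT$ for $P\in\fP(\bT)$, and in $\Theta$ for $P\in\fP$.

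Let $\mu$ be a probability on $\fP(\bT)$. Under $\mu(dP)P(d\omega)\,dt/T$, we denote by $M$ the law of $\zeta$ and by $\mu_\eta$ a regular conditional law of $P$ given $\zeta=\eta$. Thus $\mu_\eta$ is the posterior after the history $\eta$.

\begin{lemma}\label{le:proj}
Let $\mu$ be a probability on $\fP(\bT)$.
\begin{enumerate}
\item We have $Q_\mu\in\fP(\bT)$, with differential characteristics $\bar\theta(\zeta_t)$, where $\bar\theta(\eta)=\int\theta(P,\eta)\,\mu_\eta(dP)$.
\item For $\pi\in\cA^*$, a Borel version of $W^\pi_T$ under $Q_\mu$ is also a version under $\mu$-a.e.\ $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\psi^\theta(a)$, $a\in\R^d$, be the L\'evy exponent of $\theta$. For fixed $a$, it is affine in $\theta$ and bounded on $\bT$. By \cite[Theorem~II.2.42]{JS03}, $X$ is a semimartingale with given predictable $\bT$-valued differential characteristics $(\theta_r)$ if and only if
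\[
 E\big[\xi\,(e^{ia^\top X_t}-e^{ia^\top X_s})\big]=E\Big[\int_s^t\xi\,e^{ia^\top X_{r-}}\psi^{\theta_r}(a)\,dr\Big]
\]
for all $a$, all $s<t$ and all bounded $\cF_s$-measurable $\xi$. Integrate this identity for $P$ against $\mu$. The factor $\xi1_{(s,t]}e^{ia^\top X_-}$ is a function of $\zeta$, so we may replace $\theta(P,\zeta_r)$ by $\bar\theta(\zeta_r)$. This gives the identity for $Q_\mu$.

(ii) A predictable version of $\pi$ under $Q_\mu\otimes dt$ is one under $P\otimes dt$ for $\mu$-a.e.\ $P$. Consider the bounded predictable processes whose $Q_\mu$-integral against $X$ is also the $P$-integral for $\mu$-a.e.\ $P$. This class contains the elementary processes. It is stable under bounded pointwise limits: the integrals converge uniformly in probability under $Q_\mu$ and under each $P$, and a subsequence converges uniformly $Q_\mu$-a.s., hence $P$-a.s.\ for $\mu$-a.e.\ $P$. By the monotone class theorem it contains $\pi$. As $c$ does not depend on the law, the claim follows from the formula for the stochastic exponential.
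\end{proof}

\begin{proposition}\label{pr:posterior}
Let $\mu$ be a prior. For $M$-a.e.\ $\eta$, the random variable $\theta(\cdot,\eta)$ on $(\fP,\mu_\eta)$ is concealed.
\end{proposition}

\begin{proof}
Choose increasing finite $\sigma$-fields $\cG_n$ that generate the Borel sets of $\fP$, with $\cG_0$ trivial. Fix $A\in\bigcup_n\cG_n$ with $\mu(A)>0$, and set $Q=Q_\mu$ and $Q'=Q_{\mu(\cdot|A)}$. For the prior $\mu(\cdot|A)$, the law of $\zeta$ is $\mu_\eta(A)M(d\eta)/\mu(A)$ and the posterior is $\mu_\eta(\cdot|A)$. By Lemma~\ref{le:proj}, the differential characteristics under $Q'$ are $\bar\theta_A(\zeta)$, where
\[
 \bar\theta_A(\eta)=E^{\mu_\eta}[\theta(\cdot,\eta)\,|\,A].
\]

We compute them in a second way. Write $\bar\theta(\zeta)=(b,c,F)$. Since $Q'\le Q/\mu(A)$, the density process $Z$ of $Q'$ is a bounded $Q$-martingale. Girsanov's theorem \cite[Theorem~III.3.24]{JS03} provides a predictable process $\beta$ and a predictable function $Y\ge0$ such that
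\[
 \bar\theta_A(\zeta)=\Big(b+c\beta+\int h(Y-1)\,dF,\ c,\ YF\Big)\qquad Q'\otimes dt\text{-a.e.}
\]
It also states that $(Y-1)Z_-$ is the conditional expectation of $\Delta Z$ under the measure $Q(d\omega)\mu^X(\omega;dt,dz)$, given the predictable $\sigma$-field and the jump size. By Jensen's inequality,
\[
 E^Q\Big[\int_0^TZ_{t-}^2\int(Y_t(z)-1)^2F_t(dz)\,dt\Big]\le E^Q\Big[\sum_{t\le T}(\Delta Z_t)^2\Big]<\infty.
\]
Now $Z_->0$ holds $Q'\otimes dt$-a.e., and $(\sqrt Y-1)^2\le(Y-1)^2$. Thus $\bar\theta_A(\zeta)\sim\bar\theta(\zeta)$ outside a predictable $Q'\otimes dt$-null set. In other words, $\bar\theta_A(\eta)\sim\bar\theta(\eta)$ for $M$-a.e.\ $\eta$ with $\mu_\eta(A)>0$. If instead $\mu(A)=0$, then $\mu_\eta(A)=0$ for $M$-a.e.\ $\eta$. There are only countably many sets $A$, and the result follows.
\end{proof}

We turn to the converse. Below, $\|\cdot\|$ is the total variation norm. The \emph{mean jump measure} of $P\in\fP(\bT)$ is $E^P[\int_0^TF^P_t\,dt]/T$.

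\begin{proposition}\label{pr:switch}
Let $\bar\theta=(\bar b,\bar c,\bar F)\in\Theta^\sharp$ and $\eps>0$. There is a prior $\mu$ such that $\|Q_\mu-P_{\bar\theta}\|\le\eps$ and $Q_\mu$ has the mean jump measure $\bar F$.
\end{proposition}

\begin{proof}
Let $\bar\theta=E[\vartheta]$, where $\vartheta$ is concealed by $(\cG_n)$, and write $\theta_A=E[\vartheta|A]$. There is a $\Theta$-valued Borel function $f$ such that $\vartheta=f(A_0,A_1,\dots)$ a.s., where $A_n$ is the atom of $\cG_n$ containing the sample point.

Let $\Pi_0=\{(0,T]\}$. For $n\ge1$, let $\Pi_n$ be a refinement of $\Pi_{n-1}$ into intervals of equal length $\delta_n$, to be chosen below. We label each interval of $\Pi_n$ with a random atom of $\cG_n$. Given the labels of all previous levels, those of level $n$ are independent. An interval whose parent has the label $A$ receives the label $A'\subseteq A$ with the conditional probability of $A'$ given $A$. Let $A_n(t)$ be the label of level $n$ at time $t$, and put
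\[
 \theta^n(t)=\theta_{A_n(t)},\qquad\theta^\infty(t)=f(A_0(t),A_1(t),\dots)\in\Theta.
\]
For each $t$, the pair $(\theta^n(t),\theta^\infty(t))$ has the law of $(E[\vartheta|\cG_n],\vartheta)$.

A Borel function $\theta(\cdot)$ with values in $\bT$ determines a law $P_{\theta(\cdot)}$ with independent increments and these differential characteristics. For step functions $a$, it gives $\exp(i\int a^\top dX)$ the expectation $\exp\int_0^T\psi^{\theta(t)}(a(t))\,dt$. In particular, $P_{\theta^\infty(\cdot)}\in\fP$ depends measurably on the labels. Let $\mu$ be its distribution. The mean jump measure of $Q_\mu$ is $\bar F$, since $E[\theta^\infty(t)]=\bar\theta$. Let $Q_n=E[P_{\theta^n(\cdot)}]$, so that $Q_0=P_{\bar\theta}$. By martingale convergence,
\[
 E\int_0^T\big|\psi^{\theta^n(t)}(a(t))-\psi^{\theta^\infty(t)}(a(t))\big|\,dt\to0.
\]
Hence $Q_n\to Q_\mu$ in the sense of finite-dimensional distributions.

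To compare $Q_{n-1}$ and $Q_n$, condition on the labels up to level $n-1$. Under both conditional laws, the increment processes over the intervals of $\Pi_n$ are independent. On an interval whose parent has the label $A$, their laws are the restrictions to $\cF_{\delta_n}$ of $P_{\theta_A}$ and of $\sum q_{A'}P_{\theta_{A'}}$, respectively. Here $A'$ runs over the atoms of $\cG_n$ in $A$, and $q_{A'}$ is its conditional probability. We have $\theta_A=\sum q_{A'}\theta_{A'}$ and $\theta_{A'}\sim\theta_A$. Thus Lemma~\ref{le:chi} applies, with a constant $C_n$ that does not depend on the partitions. The density of the second conditional law with respect to the first has a second moment of at most $(1+C_n\delta_n^2)^{T/\delta_n}$. Averaging over the labels, we obtain
\[
 \|Q_n-Q_{n-1}\|\le\big(e^{C_nT\delta_n}-1\big)^{1/2}.
\]
Choose $\delta_n$ so that this is at most $\eps2^{-n}$. Then $(Q_n)$ converges in total variation to a law within distance $\eps$ of $P_{\bar\theta}$, and this law must be $Q_\mu$.
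\end{proof}

\section{Proofs for General Triplet Sets}\label{se:general}

In this section we prove Theorem~\ref{th:main}. It is convenient to use the certainty equivalent rate $R(P,\pi)=u^{-1}(J(P,\pi))\in[-\infty,\infty)$. It does not depend on $x_0$, so we take $x_0=1$. Throughout, $\lambda$ denotes any number in $(0,1)$ if $p\le0$, and $\lambda=1$ if $p>0$.

\begin{lemma}\label{le:wealth}
Let $P\in\fP(\bT)$ and $\pi\in\cA^*$. Then $U(W^\pi_T)^+$ is $P$-integrable, and the following hold.
\begin{enumerate}
\item If $\gamma\in\R$ and $g^{\theta^P_t}(\pi_t)\ge\gamma$ $P\otimes dt$-a.e., then $R(P,\pi)\ge\gamma$.
\item We have $\lambda R(P,\pi)\le R(P,\lambda\pi)$, and $R(P_\theta,\lambda\pi)\le G(\theta)$ for $\theta\in\bT$.
\item For fixed $\lambda$, the laws of $U(W^{\lambda\pi}_T)$ under $P$ are uniformly integrable as $\pi$ ranges over $\cA^*$ and $P$ over the elements of $\fP(\bT)$ with a given mean jump measure $\bar F$.
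\end{enumerate}
\end{lemma}

\begin{proof}
Since $1+\lambda x\ge(1+x)^\lambda$ for $x\ge-1$, the formula for the stochastic exponential gives $W^{\lambda\pi}\ge(W^\pi)^\lambda$. This implies the first part of (ii), by Jensen's inequality if $p<0$.

Let $p=0$. Fix $r\in(0,1]$ such that $|y^\top z|\le1/2$ for $y\in K$ and $|z|\le r$. By It\^o's formula,
\[
 \log W^\pi_T=N_T+\int_0^Ta_t\,dt+\sum_{t\le T}\log(1+\pi_t^\top\Delta X_t)1_{\{|\Delta X_t|>r\}},
\]
where
\[
 N=\int\pi\,dX^c+\big(1_{\{|z|\le r\}}\log(1+\pi^\top z)\big)*(\mu^X-F^P_t(dz)\,dt)
\]
and $a_t$ is $g^{\theta^P_t}(\pi_t)$ with the logarithm omitted on $\{|z|>r\}$. Both $\langle N\rangle_T$ and $a$ are bounded uniformly in $P$ and $\pi$. On $\{|z|>r\}$ we have $\log(1+\pi^\top z)\le C\rho(z)$. Hence $(\log W^\pi_T)^+$ is integrable and
\begin{equation}\label{eq:log}
 J(P,\pi)=E^P\Big[\int_0^Tg^{\theta^P_t}(\pi_t)\,dt\Big].
\end{equation}
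This proves (i) and (ii). For (iii), apply the decomposition to $\lambda\pi$ and note that $|\log(1+\lambda\pi^\top z)|\le C_\lambda\rho(z)$ for $|z|>r$. For fixed $n$, the jumps with $r<|z|\le n$ contribute a term that is uniformly bounded in $L^2$. The larger ones contribute at most $C_\lambda T\int_{|z|>n}\rho\,d\bar F$ in $L^1$, which tends to zero as $n\to\infty$.

Let $p\ne0$, and let $g_q$ denote $g$ with $p$ replaced by $q$. We use $q\in\{p,\tilde p\}$ if $p>0$ and $q\in\{p,2p\}$ if $p<0$. Whenever $g_q^{\theta^P}(\pi)$ is bounded, It\^o's formula yields
\[
 (W^\pi_t)^q=N_t\exp\Big(q\int_0^tg_q^{\theta^P_s}(\pi_s)\,ds\Big)
\]
for a nonnegative local martingale $N$ with $N_0=1$. (If $q<0$, the finiteness of $g_q$ rules out jumps of $W^\pi$ to zero.) Apply this to $\lambda\pi$ with $q=\tilde p$ or $q=2p$. As in Lemma~\ref{le:g}, $g_q$ is bounded on $\bT\times\lambda K$. So $E^P[(W^{\lambda\pi}_S)^q]$ is bounded uniformly in $P$, $\pi$ and stopping times $S\le T$. Since $q/p>1$, this proves (iii). It also shows that for $\lambda\pi$ and $q=p$, the process $N$ is a true martingale. We deduce the second part of (ii), as well as (i) for $p>0$. If $p<0$, the hypothesis of (i) makes $g^{\theta^P}(\pi)$ bounded. The supermartingale property of $N$ then gives $E^P[(W^\pi_T)^p]\le e^{p\gamma T}$, which is (i).
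\end{proof}

For $P\in\fP$, let $m_P$ be the law of $(\zeta_t,\Gamma_v(\theta^P_t))$ on $\bH\times\bK$ under $P\otimes dt/T$. The map $P\mapsto m_P$ is Borel. For a universally measurable $\varphi:\bH\to K$, define
\[
 L(\varphi,P)=\int\dist(\varphi(\eta),\Gamma)\,m_P(d\eta,d\Gamma).
\]
Then $L(\varphi,P)=0$ means that $\pi=\varphi(\zeta)\in\cA^*$ satisfies $g^{\theta^P_t}(\pi_t)\ge v$ $P\otimes dt$-a.e. By Lemma~\ref{le:wealth}(i), this implies $J(P,\pi)\ge u(v)$.

\begin{lemma}\label{le:bayes}
For each prior $\mu$ there is a Borel map $\varphi:\bH\to K$ such that $L(\varphi,P)=0$ for $\mu$-a.e.\ $P$.
\end{lemma}

\begin{proof}
The function $\ell(\eta,y)=\int\dist\big(y,\Gamma_v(\theta(P,\eta))\big)\,\mu_\eta(dP)$ is Borel in $\eta$ and continuous in $y\in K$, so it has a Borel minimizer $\varphi(\eta)$. By Proposition~\ref{pr:posterior} and Lemma~\ref{le:common}, the minimum is zero for $M$-a.e.\ $\eta$. Therefore
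\[
 \int L(\varphi,P)\,\mu(dP)=\int\ell(\eta,\varphi(\eta))\,M(d\eta)=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
The first assertion follows from Lemma~\ref{le:bayes}. It shows that the middle term of \eqref{eq:mixed} is at least $u(v)$. By Lemma~\ref{le:proj},
\[
 \inf_{P\in\fP}J(P,\pi)\le\int J(P,\pi)\,\mu(dP)=J(Q_\mu,\pi)
\]
for $\pi\in\cA^*$. On the right we may replace $\pi$ by an element of $\cA$, so the inequality in \eqref{eq:mixed} holds.

Let $\bar\theta\in\Theta^\sharp$. Proposition~\ref{pr:switch} gives priors $\mu_n$ whose mixtures $Q_n$ converge to $P_{\bar\theta}$ in total variation and have the same mean jump measure as $P_{\bar\theta}$. By Lemma~\ref{le:proj}(ii), applied to $(\delta_{Q_n}+\delta_{P_{\bar\theta}})/2$, the terminal wealth has a common version under $Q_n$ and $P_{\bar\theta}$. Lemma~\ref{le:wealth}(iii) then implies
\[
 \sup_{\pi\in\cA}\big|J(Q_n,\lambda\pi)-J(P_{\bar\theta},\lambda\pi)\big|\to0.
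\]
By Lemma~\ref{le:wealth}(ii), $\limsup_n\sup_\pi R(Q_n,\pi)\le G(\bar\theta)/\lambda$. Letting $\lambda\to1$ and taking the infimum over $\bar\theta$ completes the proof of \eqref{eq:mixed}.

Lemma~\ref{le:wealth}(ii) also gives $R(P_\theta,\pi)\le G(\theta)$, which is the upper bound in \eqref{eq:upper}. For the lower bound, fix $P$ and apply Lemma~\ref{le:wealth}(i), taking for $\pi_t$ the point of least norm in $\Gamma_{v_+}(\theta^P_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
In view of (i), it suffices to find a universally measurable $\varphi$ with $L(\varphi,P)=0$ for all $P\in\fP$. We use the capacitability argument of Mokobodzki. The graph of $P\mapsto m_P$ is a nonempty Borel subset of a Polish space, so it is the image of a continuous map $s\mapsto(P_s,m_{P_s})$ on $\N^\N$. For nonempty $S\subseteq\N^\N$, let
\[
 I(S)=\inf_\varphi\sup_{s\in S}L(\varphi,P_s),
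\]
where $\varphi$ runs over the universally measurable maps $\bH\to K$.

Suppose that $S_n\uparrow S$ and $I(S_n)\le\eps$ for all $n$, where $\eps\ge0$. Choose $\varphi_n$ with $L(\varphi_n,P_s)\le\eps+1/n$ on $S_n$, and let $\varphi=\limmed\varphi_n$, componentwise. The distance to a closed convex set is a supremum of affine functions. Thus $\varphi$ is $K$-valued and $\dist(\varphi,\Gamma)\le\limmed\dist(\varphi_n,\Gamma)$. Integrating, we find
\begin{equation}\label{eq:med}
 L(\varphi,P_s)\le\limsup_nL(\varphi_n,P_s)\le\eps\quad\text{for all }s\in S.
\end{equation}

Assume that $I(\N^\N)>\eps>0$. By \eqref{eq:med}, we can choose $n_1,n_2,\dots$ successively such that $S^k=\{s:s_i\le n_i\text{ for }i\le k\}$ satisfies $I(S^k)>\eps$ for every $k$. The set $S^\infty=\bigcap_kS^k$ is compact. For continuous $\varphi$, the function $L(\varphi,P_s)$ is continuous in $s$, and it is convex in $\varphi$. The minimax theorem \cite{Sion58} gives
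\[
 \inf_{\varphi\in C(\bH;K)}\max_{s\in S^\infty}L(\varphi,P_s)=\sup_\nu\inf_{\varphi\in C(\bH;K)}\int L(\varphi,P_s)\,\nu(ds),
\]
where $\nu$ runs over the probabilities on $S^\infty$. Each $\nu$ induces a prior. Since $K$ is convex, the map of Lemma~\ref{le:bayes} can be approximated in $L^1(M)$ by continuous $K$-valued maps. So the right-hand side is zero, and some continuous $\varphi$ has $L(\varphi,P_s)<\eps$ on an open neighborhood of $S^\infty$. Every sequence $s^k\in S^k$ has a cluster point in $S^\infty$, so this neighborhood contains some $S^k$. This contradicts $I(S^k)>\eps$.

Thus $I(\N^\N)=0$. Applying \eqref{eq:med} with $S_n=\N^\N$ and $\eps=0$ yields the desired~$\varphi$.
\end{proof}

\section{Proofs for Predictable Strategies}\label{se:pred}

It remains to prove Theorem~\ref{th:feedback} and Proposition~\ref{pr:gap}. No medial limit is used in this section.

\begin{proof}[Proof of Theorem~\ref{th:feedback}(i)]
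Let $w\le v_+$ be the right-hand side of \eqref{eq:fibres}. A random variable with finitely many values, all in one fiber of $\tau$, is concealed. By Lemma~\ref{le:common}, the compact sets $\Gamma_v(\theta)$ with $\theta$ in a given fiber have the finite intersection property. They therefore have a common point, and $w\ge v$.

By the definition of $w$, the sets $\Gamma_w(\theta)$ in each fiber have a common point as well. Fix $k$ and a $1/k$-net $y_1,\dots,y_N$ of $K$. The analytic sets
\[
 A_j=\tau\big(\{\theta\in\Theta:\dist(y_j,\Gamma_w(\theta))>1/k\}\big)
\]
then have empty intersection. By Novikov's separation theorem \cite[Theorem~28.5]{Kec95}, there are Borel sets $B_j\supseteq A_j$ with empty intersection. Let $y^k(e)=y_j$, where $j$ is the first index with $e\notin B_j$. Then
\[
 \dist\big(y^k(\tau(\theta)),\Gamma_w(\theta)\big)\le1/k\quad\text{for all }\theta\in\Theta.
\]
Let $\hat y(e)$ be the lexicographically least cluster point of $(y^k(e))_k$. This is a Borel map, and $\hat y(\tau(\theta))\in\Gamma_w(\theta)$ for all $\theta\in\Theta$. Lemma~\ref{le:wealth}(i) gives $J(P,\hat y(\hat\tau))\ge u(w)$ for all $P\in\fP$. By \eqref{eq:mixed} we have $w\le v$, and all the claims follow.
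\end{proof}

To observe the jump index, we need statistics that have a prescribed mean and almost no variance.

\begin{lemma}\label{le:tests}
Let either $a>0$ and $\chi\in C[0,a]$ vanish on $[0,a/2]$, or $a=0$ and $\chi=1$. For each $\eps>0$ there is a bounded $f\in L^1((0,1),r^{-1-a}dr)$ with
\[
 \|f\|_\infty+\|f\|_{L^2(r^{-1-a}dr)}+\sup_{0\le\alpha\le a}\Big|\int_0^1f(r)r^{-1-\alpha}\,dr-\chi(\alpha)\Big|\le\eps.
\]
\end{lemma}

\begin{proof}
If $a=0$, take $f=n^{-1}1_{(e^{-n},1)}$ with $n$ large. Let $a>0$, and let $B$ be the complex Banach space $L^\infty\cap L^2(r^{-1-a}dr)$. The function $f_s(r)=r^s$ is an analytic $B$-valued function of $s$ on $\{\operatorname{Re}s>a/2\}$. For real $s>a$, we have $\int_0^1f_s(r)r^{-1-\alpha}\,dr=1/(s-\alpha)$. Taking real parts at the end, it suffices to show that $(0,\chi)$ lies in the closed span of the pairs $(f_s,1/(s-\cdot))$, $s>a$, in $B\times C[0,a]$.

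Suppose that a functional $\Lambda\in B^*$ and a complex measure $m$ on $[0,a]$ annihilate these pairs; that is,
\[
 \int\frac{m(d\alpha)}{s-\alpha}=-\Lambda(f_s),\qquad s>a.
\]
The identity extends to the connected set $\{\operatorname{Re}s>a/2\}\setminus[0,a]$. Thus the Cauchy transform of $m$ continues analytically across $(a/2,a]$. By Stieltjes inversion, $m$ vanishes on $(a/2,a]$. Hence $(\Lambda,m)$ annihilates $(0,\chi)$, and the Hahn--Banach theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:feedback}(ii)]
In both cases, triplets with the same value of $\tau$ have the same invertible $c$ and L\'evy measures at finite Hellinger distance, so they are equivalent. The map $c$ is observable by \cite[Theorem~2.6]{NN14}, which settles (a).

In case (b), \eqref{eq:hell} with $f=|z|^2\wedge1$ shows that the masses of $\sigma(\theta)$ are bounded. Let $a\in[0,2]$ and $\chi$ be as in Lemma~\ref{le:tests}, and let $\phi$ be a continuous function on the sphere. We claim that if $1_{\{\alpha\le a\}}$ is observable, then so is
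\[
 \Xi=1_{\{\alpha\le a\}}\,\chi(\alpha)\int\phi\,d\sigma.
\]
Take $f_k$ from the lemma with $\eps=2^{-k}$, and let $\tilde f_k(z)=\phi(z/|z|)f_k(|z|)1_{\{0<|z|<1\}}$. By \eqref{eq:hell}, uniformly over $\theta\in\Theta$ with $\alpha(\theta)\le a$,
\[
 \int|\tilde f_k|\,dF\le C_k,\qquad\int\tilde f_k^2\,dF\le C4^{-k},\qquad\Big|\int\tilde f_k\,dF-\Xi(\theta)\Big|\le C2^{-k}.
\]
Let $D$ be a predictable set that agrees a.e.\ with $\{\alpha(\theta^P_t)\le a\}$ under every $P\in\fP$. Put $S^k_t=\sum_{s\le t}1_D(s)\tilde f_k(\Delta X_s)$ and $S_t=\lim_kS^k_t$. Series that do not converge absolutely, and limits that do not exist, are set to zero. The above bounds give
\[
 E^P\Big[\Big|S^k_t-\int_0^t\Xi(\theta^P_s)\,ds\Big|^2\Big]\le C4^{-k},
\]
so $S_t=\int_0^t\Xi(\theta^P_s)\,ds$ $P$-a.s.\ for all $t$ and $P$. With $t_j=jT2^{-n}$, the process equal to $(S_{t_j}-S_{t_{j-1}})/(T2^{-n})$ on $(t_j,t_{j+1}]$, $j\ge1$, is predictable. As $n\to\infty$, it converges to $\Xi(\theta^P_t)$ $P\otimes dt$-a.e., by Lebesgue's differentiation theorem. This proves the claim.

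Borel functions of countably many observable maps are observable. Suppose that $1_{\{\alpha\le a\}}$ is observable for some $a>0$, as it is for $a=2$. Apply the claim with $\chi(\alpha)=(\alpha-a/2)^+$ and with its square, and with $\phi$ in a countable dense set containing $1$. Recall that $\sigma\ne0$ when $\alpha>0$. We obtain the indicator of $\{a/2<\alpha\le a\}$ and, by taking quotients, the values of $\alpha$ and $\sigma$ on that set. In particular, $1_{\{\alpha\le a/2\}}$ is observable. By induction over $a=2,1,\frac12,\dots$, we observe the set $\{\alpha>0\}$ and the pair $(\alpha,\sigma)$ on it. The claim with $a=0$ then gives $\sigma$ on $\{\alpha=0\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gap}]
We encode the sign of the drift in the jump sizes of the second, untraded, component. For $k\ge1$, fix a continuous injection $\iota_k$ of $\bB=\{-1,1\}^\N$ into $\{0\}\times(2^{-k-1},2^{-k})$. We call $\iota_k(x)$ a jump of type $k$ with mark $x$. For a sign $s=\pm1$ and a sequence $m=(m_k)$ of probabilities on $\bB$, let
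\[
 F_m=\sum_{k\ge1}\frac{m_k\circ\iota_k^{-1}}{10k},\qquad\theta(s,m)=\Big(\big(s,{\textstyle\int}z_2\,dF_m\big),\ I,\ F_m\Big).
\]
Let $\Theta$ consist of those $\theta(s,m)$ for which
\begin{equation}\label{eq:marks}
 \lim_{n\to\infty}m_k\{x:x_n=s\}=1\quad\text{for every }k.
\end{equation}
This set is bounded, and it is Borel as an injective Borel image of a Borel set. We have $K=\sC$ and $g^\theta(y)=b_1y_1-y_1^2/2$.

\emph{Step 1: $v=1/2$.} Let $\vartheta=\theta(s,m)$ be concealed. For an atom $A$, let $q_A$ be the conditional probability of $\{s=1\}$, and let $q$ be the unconditional one. By \eqref{eq:marks}, $E[m_k|A]\{x_n=1\}\to q_A$ as $n\to\infty$. Hence
\[
 d_H\big(E[F_m|A],E[F_m]\big)^2\ge\sum_k\frac{(\sqrt{q_A}-\sqrt q)^2}{10k}.
\]
The left-hand side is finite, so $q_A=q$ for all atoms. By martingale convergence, $q\in\{0,1\}$. Thus $E[\vartheta]$ has $b_1=\pm1$, and $G(E[\vartheta])=1/2$.

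\emph{Step 2: fixed marks.} Let $\pi\in\cA$ and
\[
 \Phi_s=\int_0^1\big(s\pi^1_t-\tfrac12(\pi^1_t)^2\big)\,dt=\tfrac12-\tfrac12\int_0^1(\pi^1_t-s)^2\,dt\in[-\tfrac32,\tfrac12].
\]
For $\mathbf x=(x^k)\in\bB^\N$, let $P^{s,\mathbf x}$ be the L\'evy law with triplet $\theta(s,(\delta_{x^k}))$; it need not belong to $\fP$. Let $\Psi_s(\mathbf x)$ be the expectation of $\Phi_s$ under this law. As $\pi$ is predictable, $\Psi_s$ is a Borel function. The laws $P^{1,\mathbf x}$ and $P^{-1,\mathbf x}$ differ only in the drift of the first component. Their infimum therefore has the mass $2\mathcal N(-1)>0.3$, where $\mathcal N$ is the standard normal distribution function. Since $(y-1)^2+(y+1)^2\ge2$, we get $\Psi_1+\Psi_{-1}\le0.7$.

By Baire's theorem, $\{\Psi_s\le0.35\}$ is nonmeager for some $s$, which we now fix. Being Borel, this set contains $O\cap\bigcap_{j\ge1}D_j$, where the sets $D_j$ are open, dense and decreasing, and $O$ is a nonempty cylinder. Identifying $\bB^\N$ with $\{-1,1\}^{\N\times\N}$, we write $O=\{\mathbf x|_{I_0}=w_0\}$ with $I_0$ finite.

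\emph{Step 3: random marks.} Choose, recursively in $j\ge1$, a finite set $I_j\subseteq\N\times\N$ disjoint from $I_0,\dots,I_{j-1}$ and a pattern $w_j$ on $I_j$ such that $\mathbf x|_{I_j}=w_j$ implies $\mathbf x\in D_j$. To do so, go through the finitely many patterns on $I_0\cup\dots\cup I_{j-1}$ and extend $w_j$ each time, using that $D_j$ is open and dense.

Let $E_{k,j}$, $k,j\ge1$, be independent events of probability $j^{-2^{-k}}$. Define a random $\mathbf x$ as follows. It equals $w_0$ on $I_0$. If $(k,n)\in I_j$ with $j\ge1$ and $E_{k,j}$ occurs, then $x^k_n=w_j(k,n)$. All other entries equal $s$. The rows $x^k$ are independent. Their laws $m_k$ satisfy \eqref{eq:marks}, because the $I_j$ are finite and $j^{-2^{-k}}\to0$ as $j\to\infty$. The events $\bigcap_kE_{k,j}$ are independent and have probability $1/j$, so infinitely many of them occur. Thus $\mathbf x\in O\cap\bigcap_jD_j$ a.s., and $E[\Psi_s(\mathbf x)]\le0.35$.

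Let $P=P_{\theta(s,m)}\in\fP$. Under $P$, the jumps of type $k$ have independent marks with law $m_k$. Under $E[P^{s,\mathbf x}]$, they share a single mark with that law. The two laws can be coupled so that the paths agree unless some type occurs twice. This has probability at most $\sum_k\frac12(10k)^{-2}<0.01$. By \eqref{eq:log},
\[
 J(P,\pi)=E^P[\Phi_s]\le0.35+2\cdot0.01=0.37.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AJ12} Y.~A\"it-Sahalia and J.~Jacod. Identifying the successive Blumenthal--Getoor indices of a discretely observed process. \emph{Ann. Statist.}, 40:1430--1464, 2012.

\bibitem{BKN21} D.~Bartl, M.~Kupper, and A.~Neufeld. Duality theory for robust utility maximisation. \emph{Finance Stoch.}, 25:469--503, 2021.

\bibitem{Bla80} D.~Blackwell. There are no Borel SPLIFs. \emph{Ann. Probab.}, 8:1189--1190, 1980.

\bibitem{CN23} D.~Criens and L.~Niemann. Robust utility maximization with nonlinear continuous semimartingales. \emph{Math. Financ. Econ.}, 17, 2023. arXiv:2206.14015.

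\bibitem{JS03} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, Berlin, 2nd edition, 2003.

\bibitem{Kec95} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, New York, 1995.

\bibitem{KW26} J.~Kim and H.~Y. Wong. Robust stochastic optimization in diffusion markets. Preprint arXiv:2612.16151, 2026.

\bibitem{Lar09} P.~B. Larson. The filter dichotomy and medial limits. \emph{J. Math. Log.}, 9:159--165, 2009.

\bibitem{LRR26} M.~Larsson, J.~Ruf, and A.~Ramdas. A complete characterization of testable hypotheses. Preprint arXiv:2601.05217, 2026.

\bibitem{LM20} Z.~Liang and M.~Ma. Robust consumption-investment problem under CRRA and CARA utilities with time-varying confidence sets. \emph{Math. Finance}, 30, 2020. arXiv:1811.12149.

\bibitem{MPZ15} A.~Matoussi, D.~Possama\"i, and C.~Zhou. Robust utility maximization in non-dominated models with 2BSDEs: the uncertain volatility model. \emph{Math. Finance}, 25:258--287, 2015.

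\bibitem{Mey73} P.-A. Meyer. Limites m\'ediales, d'apr\`es Mokobodzki. In \emph{S\'eminaire de Probabilit\'es VII}, Lecture Notes in Math. 321, pages 198--204. Springer, Berlin, 1973.

\bibitem{MS03} S.~M\"uller and V.~\v{S}ver\'ak. Convex integration for Lipschitz mappings and counterexamples to regularity. \emph{Ann. of Math.}, 157:715--742, 2003.

\bibitem{NN14} A.~Neufeld and M.~Nutz. Measurability of semimartingale characteristics with respect to the probability law. \emph{Stochastic Process. Appl.}, 124:3819--3845, 2014.

\bibitem{NN18} A.~Neufeld and M.~Nutz. Robust utility maximization with L\'evy processes. \emph{Math. Finance}, 28:82--105, 2018. arXiv:1502.05920.

\bibitem{Nor76} D.~Normann. Martin's axiom and medial functions. \emph{Math. Scand.}, 38:167--176, 1976.

\bibitem{Sion58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{Tal81} M.~Talagrand. Separation of orthogonal sets of measures (results of G.~Mokobodzki). In \emph{Abstracta, 9th Winter School on Abstract Analysis}, pages 173--175. Czechoslovak Academy of Sciences, Prague, 1981.

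\bibitem{TTU13} R.~Tevzadze, T.~Toronjadze, and T.~Uzunashvili. Robust utility maximization for a diffusion market model with misspecified coefficients. \emph{Finance Stoch.}, 17:535--563, 2013.

\end{thebibliography}
\end{document}
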